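# Blind Separation of Non-negative Kinetic Image Patterns with a Common Unknown Input: Identifiability without Pure Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic biomedical imaging, a pixel records several tissue compartments that respond exponentially to an often unknown input. We determine when non-negativity separates them in the sampled parallel compartment model with one input common to all pixels. For an infinite noise-free record, the non-negative solutions form an explicit box, whatever the number of compartments. If the rates are continuously distributed over an interval across infinitely many independently drawn pixels, the truth is almost surely the unique solution with the narrowest range of rates, even when no pixel is nearly pure. For a finite image with finitely many compartments, a sign condition gives exact recovery from finitely many frames, with an error linear in small noise. For $N$ linearly independent sources with shared rates, $N+1$ noise-free frames give all $N$-compartment solutions explicitly, and one minimum cut finds the least correlated of them.

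## 1 Introduction

Dynamic contrast-enhanced MRI and dynamic positron emission tomography follow a tracer as it passes from blood into tissue. Compartments with fast and slow kinetics share the same pixels, their spatial patterns are correlated, and the blood input is hard to measure. Wang, Wang, Chan and Chi [1] separated two such patterns in closed form by finding the least-correlated non-negative components. Their guarantee needs a pure pixel for each source. They named the variability of responses in vivo as an obstacle to supervised methods, and left open the cases of more sources and of noise.

Three kinds of methods address this problem. Geometric methods allow an arbitrary mixing matrix, but their guarantees require a fixed set of sources with pure pixels [2–4] or sufficient scatter [5, 6]. Spectral analysis [7] allows each pixel its own rates, but requires the input. Multichannel blind identification [8] cancels the input between channels and has been applied to prescribed compartment models [9]. In this last direction, Huang [10] recently described the ambiguity of rational models as a common multiplier, and removed it for prescribed orders and separated poles.

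We find all the multipliers that non-negativity permits, assuming parallel compartments driven by a common input. No model order or input shape is prescribed. The answer shows that variable kinetics can replace pure pixels. With unlimited noise-free data, continuously distributed rates determine the input and every compartment, once the narrowest range of rates is chosen. Under a sign condition, finitely many pixels and frames suffice.

Section 2 states the model, four theorems and two methods. Section 3 gives two examples and discusses the limits of the results. The proofs are collected in Section 4.

## 2 Non-negative Kinetic Component Analysis

Consider pixels $n=1,\dots,L$ and frames $t=0,\dots,M-1$, where $L$ and $M$ may be countably infinite. A compartment with efflux constant $k$ retains the fraction $\lambda=e^{-k\Delta}$ of its tracer over a frame of length $\Delta$. We call $\lambda$ its *rate*. The *spectrum* $\mu_n$ is the measure giving the amount of each rate in pixel $n$, so a compartment is an atom of $\mu_n$. With input $c=(c_t)$, the observations are

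$$x_t[n]=(c*h[n])_t=\sum_{i=0}^{t}c_i\,h_{t-i}[n],\qquad h_t[n]=\int\lambda^t\,d\mu_n(\lambda).\tag{1}$$

This is the sampled parallel compartment model, used with shared rates in [3, 4]. It is exact for an input that is constant during each frame. An atom at $\lambda=0$ represents plasma.

Write $|\mu_n|$ for the total mass, and put

$$H_n(\zeta)=\int\frac{d\mu_n(\lambda)}{\zeta-\lambda}.\tag{2}$$

We use the classical *Markov–Krein correspondence* [11–13]. For a fixed mass $|\mu_n|>0$, the identity

$$H_n(\zeta)=\frac{|\mu_n|}{\zeta}\exp\int_0^1\frac{\xi_n(\lambda)}{\zeta-\lambda}\,d\lambda,\qquad \zeta\in\mathbb C\setminus[0,1],\tag{3}$$

defines a bijection between non-negative measures on $[0,1]$ and measurable functions $\xi_n:[0,1]\to[0,1]$, taken up to null sets. Moreover, almost everywhere (a.e.),

$$\xi_n(\lambda)=-\frac1\pi\lim_{\delta\downarrow0}\arg H_n(\lambda+i\delta).\tag{4}$$

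We call $\xi_n$ the *phase* of the pixel. Off the support of $\mu_n$, it equals $1$ where $H_n<0$ and $0$ where $H_n>0$. The *phase spread* of the image is

$$\omega(\lambda)=\sup_n\xi_n(\lambda)-\inf_n\xi_n(\lambda).\tag{5}$$

The *range* $[a,b]$ of the image is the smallest closed interval carrying all its spectra. Thus $\omega=0$ outside $[a,b]$.

### 2.1 Model Assumptions

The first two assumptions hold throughout. The third is used only in Theorem 3, and the fourth only in Theorem 4.

- $(\mathcal A1)$ Each $\mu_n$ is a finite, nonzero, non-negative measure on $[0,1]$.
- $(\mathcal A2)$ The input is a real sequence common to all pixels, normalized by $c_0=1$.
- $(\mathcal A3)$ $L$ is finite, each $\mu_n$ has finite support, and $a<b$. For every $y\in(a,b)$, two pixels $n,m$ without an atom at $y$ satisfy $H_n(y)>0>H_m(y)$. Some pixel has no atom at $a$, and some pixel has none at $b$.
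- $(\mathcal A4)$ $L$ is finite and $\mu_n=\sum_{j=1}^N s_j[n]\delta_{\lambda_j}$, where $N\ge2$ and $\lambda_1<\dots<\lambda_N$. The source images $\boldsymbol s_j=(s_j[n])_n$ are linearly independent.

A *solution* is any pair $(c',\mu')$ that satisfies $(\mathcal A1)$ and $(\mathcal A2)$ and reproduces the observations. We do not constrain the sign of $c'$. The uniqueness statements therefore remain true if the input is known to be non-negative, while the non-uniqueness statements refer to unconstrained inputs.

### 2.2 Theory and Methods

The first result lists all solutions.

**Theorem 1 (Box Theorem).** *Let $M=\infty$ and $a<b$.*

*(a) The solutions correspond one-to-one to the measurable functions $\eta$, up to null sets, that satisfy*

$$-\inf_n\xi_n\ \le\ \eta\ \le\ 1-\sup_n\xi_n\quad\text{on }[0,1].\tag{6}$$

*The solution given by $\eta$ has masses $x_0[n]$ and phases $\xi_n+\eta$. In particular, the data determine $\omega$ and the differences $d_n=\xi_n-\xi_1$.*

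*(b) The truth is the only solution with range inside $[a,b]$ if and only if $\omega=1$ a.e. on $[a,b]$. In that case the range of every other solution strictly contains $[a,b]$, and*

$$\xi_n=d_n-\inf_m d_m\quad\text{a.e. on }[a,b].$$

Section 4.1 contains the proof. Outside $[a,b]$ the box has width one, so wider solutions exist unless $[a,b]=[0,1]$. This suggests choosing the demixing filter that confines all spectra to the shortest interval.

**Method 1 (A direct method)**
Given finitely many measurements $\hat x_t[n]=x_t[n]+e_t[n]$ and a tolerance $\varepsilon\ge0$, find a shortest interval $[a',b']\subseteq[0,1]$ admitting a filter $w'$ with $w'_0=1$ and non-negative measures $\mu'_n$ on $[a',b']$ such that

$$\Big|(w'*\hat x[n])_t-\int\lambda^t\,d\mu'_n\Big|\le\varepsilon\quad\text{for all }t,n.\tag{7}$$

Output the $\mu'_n$ and the convolution inverse $c'$ of $w'$.

For a fixed interval, (7) is a semidefinite feasibility problem, because truncated moment sequences are characterized by two Hankel matrix inequalities [11]. Only the two endpoints have to be searched. Let $w$ be the convolution inverse of the true input. We call the noise *admissible* if $|(w*e[n])_t|\le\varepsilon$ for all $t,n$. The truth is then feasible, so $b'-a'\le b-a$.

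The next theorem shows that variation of the rates across tissue forces $\omega=1$.

**Theorem 2 (Heterogeneity Theorem).** *Let $\mu_1,\mu_2,\dots$ be independent, identically distributed spectra on an interval $[a,b]\subseteq[0,1]$, with $a<b$. Suppose that every Borel subset of $[a,b]$ of positive length contains an atom of $\mu_1$ with positive probability. Then, almost surely, the following hold for every input.*

*(a) $\omega=1$ a.e. on $[a,b]$. For $M=\infty$, the truth is therefore the unique solution of narrowest range.*

*(b) Apply Method 1 to the first $L$ pixels and $M$ frames with admissible noise. As $L,M\to\infty$ and $\varepsilon\to0$, we have $c'_t\to c_t$ for each $t$, and $\mu'_n\to\mu_n$ weakly for each $n$.*

See Section 4.2 for the proof. The hypothesis holds if one compartment per pixel has a rate with positive density on $[a,b]$. Its weight may be arbitrarily small, and the rest of the spectrum on $[a,b]$ is unrestricted. For instance, a common background may make up 99% of every pixel.

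For a finite image with finitely many compartments, $\omega=1$ a.e. means that the two signs required by $(\mathcal A3)$ occur at all but finitely many $y$. The slightly stronger $(\mathcal A3)$ makes a finite record sufficient.

**Theorem 3 (Finite Record Theorem).** *Under $(\mathcal A3)$, there is a finite $M_0$ with the following property. For each finite $M\ge M_0$ there are $K,\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$ and admissible noise, every output of Method 1 satisfies*

$$\max_{t<M}|c'_t-c_t|\le K\varepsilon,\qquad \Big|\int f\,d\mu'_n-\int f\,d\mu_n\Big|\le K\varepsilon\,\|f\|_{C^2}\tag{8}$$

*for all $n$ and $f\in C^2[0,1]$. The constants depend on the image and the input. In particular, recovery is exact when $\varepsilon=0$.*

The proof is in Section 4.3. The method is told neither the range nor the number of compartments, and it searches over arbitrary non-negative measures. Remark 1 below gives a simple sufficient condition for $(\mathcal A3)$.

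We now turn to shared rates, the setting of [3, 4]. Let $\mathbf x[n]=(x_t[n])_t$, and let $\mathbf Z$ be the $M\times M$ matrix that delays a vector by one frame. Under $(\mathcal A4)$ with $M\ge N+1$, we shall see that the span $\mathcal V$ of the observations has dimension $N$, and that exactly one vector $\mathbf g$ with $g_0=1$ satisfies $\mathbf g,\mathbf Z\mathbf g,\dots,\mathbf Z^{N-1}\mathbf g\in\mathcal V$. Linear algebra therefore assigns a polynomial to each pixel:

$$\mathbf x[n]=\sum_{k=0}^{N-1}p_k[n]\,\mathbf Z^k\mathbf g,\qquad P_n(y)=\sum_{k=0}^{N-1}p_k[n]\,y^{N-1-k}.\tag{9}$$

Its roots $r_1[n]\le\dots\le r_{N-1}[n]$ turn out to be real. Define $I_j=[\alpha_j,\beta_j]$ by $\alpha_1=0$, $\beta_N=1$ and

$$\beta_j=\min_n r_j[n],\qquad \alpha_{j+1}=\max_n r_j[n],\qquad 1\le j<N.\tag{10}$$

An *$N$-compartment solution* is one whose spectra share $N$ rates $\lambda'_1<\dots<\lambda'_N$. Let the rows of $\mathbf Y$ be its source images, scaled to unit sum. Following the volume criterion of [2, 6], we call it *least correlated* if it maximizes $D=\det(\mathbf Y\mathbf Y^T)^{1/2}$ among such solutions.

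**Theorem 4.** *Assume $(\mathcal A4)$, no noise, and $N+1\le M<\infty$.*

*(a) The intervals $I_j$ are disjoint. The $N$-compartment solutions are exactly those with $(\lambda'_1,\dots,\lambda'_N)\in I_1\times\dots\times I_N$ and*

$$s'_j[n]=\frac{P_n(\lambda'_j)}{\prod_{i\ne j}(\lambda'_j-\lambda'_i)},\qquad \mathbf c'=\prod_{i=1}^N(\mathbf I-\lambda'_i\mathbf Z)\,\mathbf g.\tag{11}$$

*(b) If each source vanishes at some pixel, then $\lambda_1=\beta_1$, $\lambda_N=\alpha_N$, and $\lambda_j\in\{\alpha_j,\beta_j\}$ for all $j$. Up to scale, the fastest and slowest images are thus determined, and every other image is one of two known candidates.*

*(c) For $1<j<N$, the interval $I_j$ is a single point if and only if, among the pixels with $s_j[n]=0$, one has $H_n(\lambda_j)\ge0$ and one has $H_n(\lambda_j)\le0$.*

*(d) Every least-correlated solution is a corner of the box with $\lambda'_1=\beta_1$ and $\lambda'_N=\alpha_N$. One of them is obtained from a single minimum cut in a graph with $N$ nodes. If the unit-sum sources are sufficiently scattered, it is the truth.*

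Here a matrix $\mathbf S$ of unit-sum sources is *sufficiently scattered* [6] if $\mathbf t^T\mathbf S\succeq\mathbf0$ implies $\|\mathbf t\|_2\le\mathbf1^T\mathbf t$, with equality only for multiples of coordinate vectors. Section 4.4 proves the theorem, which yields a second procedure.

**Method 2 (An indirect method)**
Set $N=\dim\mathcal V$, and compute $\mathbf g$, the polynomials (9) and the intervals (10). Choose the best corner by the minimum cut of Section 4.4, and apply (11).

By parts (b)–(d), Method 2 is exact whenever $\boldsymbol s_1$ and $\boldsymbol s_N$ each have a zero and the condition in (c) holds for every other source. This asks for at most two zeros per source, for any $N$.

**Remark 1.** Fix $0<\gamma<1$. Call a rate $\lambda$ *visible* if, in some pixel $n$, it carries at least the fraction $\gamma$ of the mass and lies at distance at least $\gamma$ from that pixel's other rates. A finite image with finitely many compartments satisfies $(\mathcal A3)$ if it has visible rates $a=\nu_1<\dots<\nu_J=b$, $J\ge2$, with gaps smaller than $\gamma^2$.

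Indeed, for $0<|y-\lambda|<\gamma^2$, the term of $\lambda$ in $H_n(y)$ exceeds $|\mu_n|/\gamma$ in modulus. The other terms total at most $(1-\gamma)|\mu_n|/(\gamma-\gamma^2)=|\mu_n|/\gamma$. Hence $H_n(y)$ has the sign of $y-\lambda$, and the visible rates on either side of $y$ supply both signs. The pixels in which $\nu_2$ and $\nu_{J-1}$ are visible have no atom at $a$ and at $b$, respectively.

**Remark 2.** For $N=2$, the only root in (9) is $r_1[n]=g_1-x_1[n]/x_0[n]$. Then (10) selects the largest and smallest ratios of two frames, and Method 2 returns, up to scale, the images of the closed-form solution in [1]. The extrema in (6) and (10) extend those two ratios to arbitrary spectra and to $N$ shared rates.

## 3 Examples and Discussion

We give two examples that can be checked by hand. The first has rates $0.2$, $0.5$ and $0.8$, four frames, any non-negative input, and the four pixels of Table 1.

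**Table 1.** Sources and roots for an image without pure pixels

| Pixel | $s_1$ | $s_2$ | $s_3$ | $r_1$ | $r_2$ |
|---|---|---|---|---|---|
| 1 | 2 | 0 | 1 | 0.50 | 0.60 |
| 2 | 1 | 0 | 2 | 0.40 | 0.50 |
| 3 | 6 | 6 | 0 | 0.35 | 0.80 |
| 4 | 0 | 6 | 6 | 0.20 | 0.65 |

The intervals are $[0,0.2]$, $\{0.5\}$ and $[0.8,1]$, so Method 2 returns the truth. The same criterion fails over unrestricted mixing matrices. Replacing $\boldsymbol s_1$ by $\boldsymbol s_1-\boldsymbol s_2+\boldsymbol s_3=(3,3,0,0)$ multiplies $D$ by $3/2$. If $\mathbf a_j$ are the true mixing columns, the new ones are $\mathbf a_1$, $\mathbf a_1+\mathbf a_2$ and $\mathbf a_3-\mathbf a_1$, which are still non-negative.

In the second example, pixel $n=1,\dots,5$ mixes the four rates $(n+5i)/20$, $i=0,\dots,3$, in equal amounts. There are twenty compartments, none exceeds a quarter of any pixel, and the data have rank at most five. The guarantees in [2–6] therefore do not apply. Remark 1 holds with $\gamma=1/4$, so Method 1 recovers the input and all twenty compartments from finitely many noise-free frames.

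The gain over geometric methods comes from the common input. Changing it shifts the phase of every pixel by the same function, and non-negativity then constrains each rate separately. The results say nothing about arbitrary mixing matrices, or about inputs whose delay or dispersion varies between pixels.

We have no explicit bounds on $M_0$ and $K$ in Theorem 3. They may be large, since exponential fitting is ill-conditioned even with a known input. Bounding them and testing the methods on measured images remain to be done.

## References

1. F.-Y. Wang, Y. Wang, T.-H. Chan, and C.-Y. Chi, "Blind separation of multichannel biomedical image patterns by non-negative least-correlated component analysis," Proc. PRIB, LNBI 4146, pp. 151–162, 2006.
2. F.-Y. Wang, C.-Y. Chi, T.-H. Chan, and Y. Wang, "Nonnegative least-correlated component analysis for separation of dependent sources by volume maximization," IEEE Trans. Pattern Anal. Mach. Intell., vol. 32, pp. 875–888, 2010.
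3. L. Chen, P. L. Choyke, T.-H. Chan, C.-Y. Chi, G. Wang, and Y. Wang, "Tissue-specific compartmental analysis for dynamic contrast-enhanced MR imaging of complex tumors," IEEE Trans. Med. Imaging, vol. 30, pp. 2044–2058, 2011.
4. L. Chen et al., "Unsupervised deconvolution of dynamic imaging reveals intratumor vascular heterogeneity and repopulation dynamics," arXiv:1306.3392.
5. C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case," IEEE Trans. Geosci. Remote Sens., vol. 53, pp. 5530–5546, 2015.
6. X. Fu, K. Huang, and N. D. Sidiropoulos, "On identifiability of nonnegative matrix factorization," IEEE Signal Process. Lett., vol. 25, pp. 328–332, 2018.
7. V. J. Cunningham and T. Jones, "Spectral analysis of dynamic PET studies," J. Cereb. Blood Flow Metab., vol. 13, pp. 15–23, 1993.
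8. G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," IEEE Trans. Signal Process., vol. 43, pp. 2982–2993, 1995.
9. D. Y. Riabkov and E. V. R. Di Bella, "Estimation of kinetic parameters without input functions: analysis of three methods for multichannel blind identification," IEEE Trans. Biomed. Eng., vol. 49, pp. 1318–1327, 2002.
10. H.-H. Huang, "Identification and curvature bias for shared inputs in multichannel dynamical models," arXiv:2610.33642, 2026.
11. M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*. Providence: Amer. Math. Soc., 1977.
12. S. Kerov, "Interlacing measures," Amer. Math. Soc. Transl. Ser. 2, vol. 181, pp. 35–83, 1998.
13. N. Aronszajn and W. F. Donoghue, "On exponential representations of analytic functions in the upper half-plane with positive imaginary part," J. Analyse Math., vol. 5, pp. 321–388, 1956.
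14. Y. de Castro and F. Gamboa, "Exact reconstruction using Beurling minimal extrapolation," J. Math. Anal. Appl., vol. 395, pp. 336–354, 2012.
15. J.-C. Picard and H. D. Ratliff, "Minimum cuts and related problems," Networks, vol. 5, pp. 357–370, 1975.

## 4 Appendix

### 4.1 Proof of Theorem 1

(a) Introduce the formal series $X_n(z)=\sum_t x_t[n]z^t$ and $C(z)=\sum_t c_tz^t$. By (1), $x_0[n]=|\mu_n|$ and $X_n(z)=C(z)z^{-1}H_n(1/z)$. By (3), the model is equivalent to this equality of masses together with

$$\log\frac{X_n(z)}{x_0[n]}=\log C(z)+\sum_{t\ge1}z^t\int_0^1\lambda^{t-1}\xi_n(\lambda)\,d\lambda.\tag{12}$$

For another solution, the moments of $\xi'_n-\xi_n$ are thus the coefficients of $\log C-\log C'$, which do not depend on $n$. Bounded functions on $[0,1]$ with equal moments agree a.e. Hence $\xi'_n=\xi_n+\eta$ for a single function $\eta$. The countably many conditions $0\le\xi'_n\le1$ are equivalent to (6).

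Conversely, let $\eta$ satisfy (6). The correspondence gives measures $\mu'_n$ with masses $x_0[n]$ and phases $\xi_n+\eta$. They satisfy (12) for exactly one input, given by

$$\log C'=\log C-\sum_{t\ge1}z^t\int_0^1\lambda^{t-1}\eta(\lambda)\,d\lambda .$$

Different functions $\eta$ give different measures.

(b) A spectrum is carried by $[a,b]$ if and only if its phase is $1$ on $[0,a)$ and $0$ on $(b,1]$. Necessity follows from (4). For sufficiency, (3) becomes

$$H_n(\zeta)=\frac{|\mu_n|}{\zeta-a}\exp\int_a^b\frac{\xi_n(\lambda)}{\zeta-\lambda}\,d\lambda.$$

This is analytic off $[a,b]$ and real on $\mathbb R\setminus[a,b]$, so Stieltjes inversion gives no mass there.

The solutions with range inside $[a,b]$ therefore correspond to the $\eta$ that vanish outside $[a,b]$. The box has width $1-\omega$, so $\eta=0$ is the only such function exactly when $\omega=1$ a.e. on $[a,b]$.

Suppose this holds. The spread is the same for all solutions and vanishes outside the range of each. Since $a<b$, every range contains $[a,b]$, with equality only for the truth. Finally, $\inf_m\xi_m=0$ a.e. on $[a,b]$, which gives the formula for $\xi_n$. ∎

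The next two proofs use the following consequence.

**Lemma 1.** *Let $a<b$ and $\omega=1$ a.e. on $[a,b]$. Consider a sequence of runs of Method 1 with admissible noise, in which $M\to\infty$, $\varepsilon\to0$, and each pixel is used from some run onward. Then $c'_t\to c_t$ and $\mu'_n\to\mu_n$ weakly, for each $t$ and $n$.*

*Proof.* Since $e[n]=c*(w*e[n])$, each fixed entry of the noise tends to zero. By (7) at $t=0$, $|\mu'_n|\to x_0[n]>0$. Weak compactness and a diagonal argument give, within any subsequence, a further one along which $a'$, $b'$ and every $\mu'_n$ converge.

For $n=1$, (7) is a triangular system in $w'$ with diagonal $\hat x_0[1]\to x_0[1]>0$. So every $w'_t$ converges too, and hence every $c'_t$. The limit is a solution for $M=\infty$ whose range has length at most $b-a$. By Theorem 1(b) it is the truth. ∎

The same compactness shows that, with admissible noise, the minimum in Method 1 is attained whenever $\hat x_0[1]>0$.

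### 4.2 Proof of Theorem 2

We combine the jump of the phase at an atom, which is classical [13], with the Lebesgue density theorem. Taking the upper limit in (4) along $\delta=1/k$ makes $\xi_n(\lambda)$ jointly measurable in $\lambda$ and the random outcome. For $0<\theta<1$, let

$$E=\{\lambda\in[a,b]:\ \Pr(\xi_1(\lambda)>\theta)=0\}.$$

We claim that $E$ has length zero. Suppose not. By Fubini's theorem, almost surely $\xi_1\le\theta$ a.e. on $E$. The density points of $E$ contain a Borel set of positive length, so with positive probability one of them is an atom of $\mu_1$. Fix an outcome with both properties, and call the atom $\lambda_0$.

Let $\zeta=\lambda_0+\delta e^{i\varphi}$, with $\pi\theta<\varphi<\pi$ fixed and $\delta\downarrow0$. Since $|\zeta-\lambda_0|/|\zeta-\lambda|\le1/\sin\varphi$ for real $\lambda$, dominated convergence gives

$$(\zeta-\lambda_0)H_1(\zeta)\to\mu_1(\{\lambda_0\})>0.$$

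Hence $-\arg H_1(\zeta)\to\varphi$.

On the other hand, extend $\xi_1$ by $1$ on $(-\infty,0)$ and by $0$ on $(1,\infty)$. Taking arguments in (3) gives

$$-\arg H_1(\zeta)=\int_{\mathbb R}\frac{\xi_1(\lambda)\operatorname{Im}\zeta}{|\zeta-\lambda|^2}\,d\lambda\ \le\ \pi\theta+\int_{\mathbb R\setminus E}\frac{\operatorname{Im}\zeta}{|\zeta-\lambda|^2}\,d\lambda.$$

The last integral tends to zero, because $\lambda_0$ is a density point of $E$ and Poisson integrals converge nontangentially at Lebesgue points. Thus $\varphi\le\pi\theta$, a contradiction.

Consequently, for a.e. $\lambda\in[a,b]$, we have $\Pr(\xi_1(\lambda)>\theta)>0$ for every rational $\theta\in(0,1)$. By independence, $\sup_n\xi_n(\lambda)=1$ almost surely for each such $\lambda$. By Fubini's theorem, almost surely this holds a.e. on $[a,b]$.

For the infimum, use the set where $\Pr(\xi_1(\lambda)<\theta)=0$ and take $0<\varphi<\pi\theta$. If that set had positive length, the same argument would give $\varphi\ge\pi\theta$. Hence almost surely $\inf_n\xi_n=0$ a.e. on $[a,b]$.

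So $\omega=1$ a.e. on $[a,b]$, and the range of the image is exactly $[a,b]$. This event does not involve the input. Theorem 1 now gives (a), and Lemma 1 gives (b). ∎

### 4.3 Proof of Theorem 3

Non-negative polynomials vanishing on the support are the usual certificates for recovering a measure from known moments [11, 14]. Here the moments are known only up to a filter. We combine certificates from different pixels so that the filter cancels.

**Step 1: A positive relation between pixels.** Let $\Pi_n(y)$ be a product with one factor for each atom $\lambda$ of $\mu_n$. The factor is $(y-\lambda)^2$ if $a<\lambda<b$, it is $y-a$ if $\lambda=a$, and it is $b-y$ if $\lambda=b$. Then $\Pi_n\ge0$ on $[a,b]$, and $R_n=\Pi_nH_n$ is a polynomial of degree $\deg\Pi_n-1$.

At every $y\in[a,b]$, some $R_n(y)$ is positive and another is negative. In the interior this is $(\mathcal A3)$. At $a$, a pixel with an atom there has $R_n(a)>0$, and one without has $R_n(a)<0$. At $b$ the signs are reversed. No $R_n$ has a complex root outside $[a,b]$, since neither $\Pi_n$ nor $H_n$ does. So the $R_n$ have no common root, and there are real polynomials $B_n$ with $\sum_nB_nR_n=1$.

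Put $S=\sum_nR_n$, and let superscripts $\pm$ denote positive and negative parts. The continuous functions

$$q_n^\circ=1+\frac{S^-R_n^+}{\sum_m(R_m^+)^2}+\frac{S^+R_n^-}{\sum_m(R_m^-)^2}$$

satisfy $q_n^\circ\ge1$ and $\sum_nq_n^\circ R_n=S+S^--S^+=0$ on $[a,b]$. Approximate them uniformly by polynomials $\tilde q_n$, and set $q_n=\tilde q_n-B_n\sum_m\tilde q_mR_m$. For a close enough approximation,

$$\sum_nq_nR_n=0\ \text{ identically},\qquad q_n>0\ \text{ on }[a,b].\tag{13}$$

For all large $M$, every polynomial $F$ of degree at most $M-2$ can now be written as

$$F=\sum_nG_nR_n,\qquad G_n\ge0\text{ on }[a,b],\qquad\deg(G_n\Pi_n)<M.\tag{14}$$

To see this, divide to get $F=GR_1+F_0$ with $\deg F_0<\deg R_1$, and write $F_0=\sum_nF_0B_nR_n$. Then add a large multiple of (13). All terms other than $GR_1$ have degrees bounded independently of $M$.

**Step 2: The effect of the filter.** Constants in $O(\cdot)$ may depend on the image, the input and $M$. Take $\varepsilon_0\le\min_nx_0[n]/4$. Then $e=O(\varepsilon)$ and $|\mu'_n|\le2x_0[n]$, and the triangular system (7) for $n=1$ gives $w'=O(1)$. With $v=w'*c$, so that $v_0=1$, (7) becomes

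$$\int\lambda^t\,d\mu'_n=(v*h[n])_t+O(\varepsilon),\qquad t<M.\tag{15}$$

Define a linear functional on polynomials of degree at most $M-2$ by $\Lambda(y^{t-1})=v_t$ for $1\le t<M$. For $p(y)=\sum_{k<M}p_ky^k$,

$$\int\frac{p(y)-p(\lambda)}{y-\lambda}\,d\mu_n(\lambda)=\sum_kp_k\sum_{t=1}^ky^{t-1}h_{k-t}[n].$$

If $p$ vanishes at the atoms of $\mu_n$, the left side is $pH_n$, and $\int p\,d\mu_n=0$. For each fixed such $p$, (15) therefore gives

$$\int p\,d\mu'_n=\Lambda(pH_n)+O(\varepsilon).\tag{16}$$

**Step 3: The interval cannot slide.** Choose $0<\tau<(b-a)/2$ so that no pixel has an atom in $(a,a+\tau]$ or $[b-\tau,b)$. Let pixel $n_a$ have an atom of mass $m_a$ at $a$. For some $\kappa>0$,

$$q_{n_a}(y)\Pi_{n_a}(y)\ge\kappa(y-a)\quad\text{on }[a,a+\tau].$$

Assumption $(\mathcal A3)$ gives $\omega=1$ a.e. on $[a,b]$. Hence, for all large $M$ and small $\varepsilon$, every output has $\mu'_{n_a}([0,a+\tau))\ge m_a/2$. Otherwise a sequence of violations would contradict the weak convergence in Lemma 1. The corresponding statements hold at $b$.

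Since $b'-a'\le b-a$, either $a'\ge a$ or $b'\le b$. Suppose $\delta=a'-a\ge0$, so that $b'\le b+\delta$. For an integer $d\ge1$, let

$$\phi(y)=\Big(\frac{1-y}{1-a-\tau}\Big)^d,\qquad\theta=\frac{1-b}{1-a-\tau}<1.$$

Then $\phi\ge0$ on $[0,1]$, $\phi\ge1$ on $[a,a+\tau]$, and $\phi\le\theta^d$ on $[b,1]$. Each $q_n\Pi_n$ is non-negative on $[a,b]$ and Lipschitz on $[0,1]$. Therefore

$$\sum_n\int\phi\,q_n\Pi_n\,d\mu'_n\ \ge\ \tfrac12\kappa m_a\delta-K_1\theta^d\delta,\tag{17}$$

where $K_1=2\sum_nx_0[n]\operatorname{Lip}(q_n\Pi_n)$ depends on neither $d$ nor $M$.

Fix $d$ with $K_1\theta^d\le\kappa m_a/4$, and require $M>d+\max_n\deg(q_n\Pi_n)$. By (16) and (13), the left side of (17) equals $\Lambda(\phi\sum_nq_nR_n)+O(\varepsilon)=O(\varepsilon)$. Hence $\delta=O(\varepsilon)$.

The case $b'\le b$ is symmetric, with $\phi(y)=(y/(b-\tau))^d$. In both cases every $\mu'_n$ is supported within $O(\varepsilon)$ of $[a,b]$.

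**Step 4: Recovery.** Fix representations (14) of $F=\pm y^{t-1}$ for $1\le t<M$. By Step 3, $G_n\Pi_n\ge-O(\varepsilon)$ on the support of $\mu'_n$. By (16),

$$\pm v_t=\sum_n\int G_n\Pi_n\,d\mu'_n+O(\varepsilon)\ \ge\ -O(\varepsilon).$$

Thus $v_t=O(\varepsilon)$ for $1\le t<M$. Since $v*c'=c$, the first bound in (8) follows. By (15), the first $M$ moments of $\mu'_n-\mu_n$ are also $O(\varepsilon)$.

Finally, let $Q_n$ be the monic polynomial with a simple root at each atom of $\mu_n$, and require $M>2\max_n\deg Q_n$. For $\|f\|_{C^2}\le1$, let $p_f$ be the polynomial of degree below $2\deg Q_n$ that matches $f$ and its derivative at those atoms. Its coefficients are bounded uniformly in $f$. By Taylor's theorem, $|f-p_f|\le K_2Q_n^2$ on $[0,1]$, with $K_2$ independent of $f$. As $Q_n$ vanishes on the support of $\mu_n$,

$$\Big|\int f\,d(\mu'_n-\mu_n)\Big|\le\Big|\int p_f\,d(\mu'_n-\mu_n)\Big|+K_2\int Q_n^2\,d(\mu'_n-\mu_n)=O(\varepsilon).$$

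Only finitely many lower bounds were imposed on $M$, and they define $M_0$. ∎

### 4.4 Proof of Theorem 4

(a) The model reads $\mathbf x[n]=\sum_js_j[n](\mathbf I-\lambda_j\mathbf Z)^{-1}\mathbf c$. Put $\mathbf g=\prod_i(\mathbf I-\lambda_i\mathbf Z)^{-1}\mathbf c$. Then (9) holds with

$$P_n(y)=\sum_js_j[n]\prod_{i\ne j}(y-\lambda_i).\tag{18}$$

The products in (18) form a basis of the polynomials of degree below $N$. As the sources are independent, the $P_n$ span that space. Since $g_0=1$ and $M\ge N+1$, the vectors $\mathbf g,\dots,\mathbf Z^N\mathbf g$ are independent. Hence $\mathbf g,\dots,\mathbf Z^{N-1}\mathbf g$ is a basis of $\mathcal V$.

Suppose $\mathbf g'=\sum_{k\le d}b_k\mathbf Z^k\mathbf g$ with $b_d\ne0$ and $1\le d<N$. Then $\mathbf Z^{N-d}\mathbf g'\notin\mathcal V$. This proves the uniqueness of $\mathbf g$ asserted before (9).

Any other $N$-compartment solution gives a vector $\mathbf g'$ such that $\mathbf g',\dots,\mathbf Z^{N-1}\mathbf g'$ span a space containing $\mathcal V$, hence equal to it. That solution therefore has the same $\mathbf g$ and the same $P_n$. Evaluating its version of (18) at $\lambda'_j$ gives (11). Conversely, by Lagrange interpolation, (11) reproduces the data for any distinct rates.

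It remains to impose non-negativity. The leading coefficient of $P_n$ is $x_0[n]>0$. The classical interlacing criterion says that all $s'_j[n]\ge0$ if and only if the roots of $P_n$ are real and

$$\lambda'_1\le r_1[n]\le\lambda'_2\le\dots\le r_{N-1}[n]\le\lambda'_N.\tag{19}$$

Indeed, strictly positive weights make $P_n$ change sign between consecutive rates, and non-negative weights follow by continuity of the roots. Conversely, (19) gives $(-1)^{N-j}P_n(\lambda'_j)\ge0$, so $s'_j[n]\ge0$.

Applied to the truth, this shows that the roots are real. Imposed for all $n$ on rates in $[0,1]$, it says that $\lambda'_j\in I_j$. Lastly, $\beta_j=\alpha_{j+1}$ would give all the $P_n$ a common root, which is impossible because their span contains the constants. So $\beta_j<\alpha_{j+1}$.

(b) If $s_j[n]=0$, then $\lambda_j$ is a root of $P_n$. By (19), it equals $r_{j-1}[n]$ or $r_j[n]$. Since $\lambda_j\in I_j$, it equals $\alpha_j$ in the first case and $\beta_j$ in the second. Only the second case exists for $j=1$, and only the first for $j=N$. By (11), $\boldsymbol s_j$ is proportional to $(P_n(\lambda_j))_n$.

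(c) We have $I_j=\{\lambda_j\}$ exactly when some pixel has $r_{j-1}[n]=\lambda_j$ and some pixel has $r_j[n]=\lambda_j$. Such pixels have $s_j[n]=0$.

Fix a pixel with $s_j[n]=0$. By (18), the derivative of $P_n$ at $\lambda_j$ is $H_n(\lambda_j)\prod_{i\ne j}(\lambda_j-\lambda_i)$, and this product has sign $(-1)^{N-j}$. Factoring $P_n$ instead, the derivative is $2\lambda_j-r_{j-1}[n]-r_j[n]$ times a nonzero number of sign $(-1)^{N-1-j}$. So $H_n(\lambda_j)$ has the sign of

$$(r_j[n]-\lambda_j)-(\lambda_j-r_{j-1}[n]).$$

Both brackets are non-negative and at least one is zero. Thus $r_{j-1}[n]=\lambda_j$ if and only if $H_n(\lambda_j)\ge0$, and $r_j[n]=\lambda_j$ if and only if $H_n(\lambda_j)\le0$.

(d) Let $\bar P=\sum_nP_n$. For $y\in I_j$, the numbers $P_n(y)$ have a common weak sign and are not all zero, so $\bar P(y)\ne0$. The entries of $\mathbf Y$ are $P_n(\lambda'_j)/\bar P(\lambda'_j)$. Vandermonde's formula gives

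$$D=D_0\,\frac{\prod_{i<j}(\lambda'_j-\lambda'_i)}{\prod_j|\bar P(\lambda'_j)|},\tag{20}$$

where $D_0>0$ depends only on the data.

Fix a solution with source sums $m_i>0$, and replace its $j$th rate by a variable $y\in I_j$. By (20) and this solution's version of (18), $1/D$ is a positive constant times

$$\frac{\bar P(y)}{\prod_{i\ne j}(y-\lambda'_i)}=\sum_im_i-\sum_{i\ne j}\frac{m_i\,|\lambda'_j-\lambda'_i|}{|y-\lambda'_i|}.$$

This function is strictly concave on $I_j$. It is strictly decreasing for $j=1$ and strictly increasing for $j=N$. Every maximizer of $D$ is therefore a corner of the stated form.

For $1<j<N$, encode $\lambda'_j=\alpha_j$ by $z_j=0$ and $\lambda'_j=\beta_j$ by $z_j=1$. By (20), $-\log D$ is an affine function of $z$ minus $\sum_{1<i<j<N}\kappa_{ij}z_iz_j$, where

$$\kappa_{ij}=\log\frac{(\beta_j-\beta_i)(\alpha_j-\alpha_i)}{(\beta_j-\alpha_i)(\alpha_j-\beta_i)}.$$

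The numerator exceeds the denominator by $(\beta_i-\alpha_i)(\beta_j-\alpha_j)$, so $\kappa_{ij}\ge0$. Using $-2z_iz_j=|z_i-z_j|-z_i-z_j$, we obtain real numbers $\ell_j$ with

$$-\log D=\text{const}+\sum_{1<j<N}\ell_jz_j+\tfrac12\sum_{1<i<j<N}\kappa_{ij}|z_i-z_j|.$$

We apply the standard reduction [15]. Take one node per variable and two terminals, labeled $0$ and $1$. Join variables $i$ and $j$ with capacity $\kappa_{ij}/2$. Join variable $j$ with capacity $|\ell_j|$ to terminal $0$ if $\ell_j\ge0$, and to terminal $1$ otherwise. The cut values equal $-\log D$ up to a constant, so a minimum cut gives a maximizer.

The last assertion follows the argument of [6]. Every $N$-compartment solution has $\mathbf Y=\mathbf T\mathbf S$ with $\mathbf T\mathbf1=\mathbf1$, and $D$ is proportional to $|\det\mathbf T|$. Under sufficient scatter the rows of $\mathbf T$ have norm at most one. Hadamard's inequality gives $|\det\mathbf T|\le1$, with equality only for permutation matrices. A maximizer thus has the true normalized images. Because the $P_n$ span the polynomials of degree below $N$, the vectors $(P_n(y))_n$ for distinct $y$ are not proportional. The maximizer therefore has the true rates, and by (11) it is the truth. ∎
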